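# FROM NOISY INTERPOLATION TO ORACLE ACCURACY: A CRITICAL STEP SIZE FOR NON-CONVEX SPARSE RECOVERY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The known error bounds for the approximate projected generalized gradient (APGG) method grow with its step size. We show that under noise of norm $\varepsilon$ the true error can drop abruptly when the step size is increased. The sensing matrix is $M\times N$ Gaussian, with $M$ polynomially smaller than $N$ and larger than the sparsity $K$ by a polylogarithmic factor. The signal-to-noise ratio is between polylogarithmic and polynomial, and the non-convexity of the penalty is below an explicit threshold. The results hold on a finite window of iterations after the transient. We identify a critical step $\kappa_*$, equal to $\varepsilon\sqrt{2M\log N}/N$ for exact projections. With step $\theta\kappa_*$ and fixed $\theta>1$, the error is $O(\varepsilon\sqrt{K\log N/M})$ plus a polynomially small multiple of $\varepsilon$. For small fixed $\theta$, and for every fixed $\theta<1$ if $\log M=o(\log N)$, the time-averaged error is at least of order $\varepsilon/\log N$. With the minimax concave penalty, large non-zero entries and sufficiently large $N$, iterates that fit the noise exactly attain the oracle error.

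***Index Terms*—** Weakly convex penalty, projected generalized gradient, step size, benign overfitting, large sieve.

## 1. INTRODUCTION

In sparse recovery, a signal $x^*\in\mathbb R^N$ with support $T$ of size $K$ is estimated from $M<N$ measurements

$$y=Ax^*+e,\qquad \|e\|=\varepsilon. \tag{1}$$

Chen and Gu [1, 2] approach this task through the problem

$$\min J(x)\ \text{ subject to }\ y=Ax, \tag{2}$$

where $J$ is a weakly convex sparsity-inducing penalty. Their APGG method starts from an approximate least squares (LS) solution. It alternates a generalized gradient step of constant size $\kappa$ with an approximate projection onto the constraint. They bound its error by $C\kappa+C'\varepsilon$, and in their simulations the accuracy improves and then saturates as $\kappa$ decreases.

The step size thus appears to be only a source of discretization error. However, (2) forces a sparse vector to fit the noise, so solving it accurately need not be desirable. This suggests the following question.

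> **Question.** *With noisy measurements, is a smaller step always at least as accurate?*

We answer it for wide Gaussian matrices, under Assumption 1 below and on a finite window of iterations.

> **Answer.** *No. Above a critical step size, APGG follows a penalized least squares estimator, and it can match an oracle that knows $T$. A sufficiently small fixed fraction of that step leaves a mean error of at least $c\varepsilon/\log N$. The transition is sharp when $\log M=o(\log N)$.*

**Relation to prior work:** The constant-step analyses [1–4] give error radii that increase with $\kappa$. Sparse vectors that interpolate noisy Gaussian measurements are known to be inaccurate [5, 6]. In particular, basis pursuit has error of order $\varepsilon/\sqrt{\log(N/M)}$ [7]; see also [8].

The closest positive results change the estimator. Minimum $\ell_p$-norm interpolation with $p$ slightly above one is minimax up to logarithmic factors for 1-sparse signals in suitable dimensions [9]. The hybrid scheme of [5] runs a regularized estimator and then fits its residual by LS. We show that APGG behaves like this hybrid without being designed to, and we locate the step size at which it starts to do so. Regularization by the step size in smooth factorized models is studied in [10]. The oracle property of concave penalized least squares, and the restricted minimizer used to prove it, are known [11, 12].

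Two further ideas are borrowed. A sign step acts as a sigma-delta modulator, whose state can be studied through uniform distribution [13, 14]. Oscillators with different frequencies lose coherence [15], and we quantify this with the Gram matrix form of the large sieve [16].

## 2. THE PENALTIES AND THE ITERATION

This section fixes the penalties, the algorithm and the asymptotic regime. Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\|g\|_G^2=g^{\mathrm T}Gg$, $L=\log N$ and $\delta=M/N$.

### 2.1. Weakly Convex Sparseness Measures

Let $J(x)=\sum_iF(x_i)$, where $F$ is any sparseness measure in the sense of [1, Definition 1], normalized so that $F'(0+)=1$. Thus $F$ is even and $F(0)=0$. On $[0,\infty)$, $F$ is non-decreasing, $F(t)/t$ is non-increasing, and $F(t)-\rho t^2$ is convex for some $\rho\le0$. This covers every entry of [1, Table 1].

The function $F(t)-\rho t^2$ is then convex on $\mathbb R$, with $\partial F(0)=[-1,1]$. Put $\operatorname{sgn}0=1$. For $f\in\partial F(t)$ and $f'\in\partial F(t')$,

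$$|f|\le1,\qquad (t-t')(f-f')\ge2\rho(t-t')^2,\qquad |f-\operatorname{sgn}t|\le2|\rho t|\ \ (t\ne0). \tag{3}$$

### 2.2. The APGG Method

Starting from $z_0=0$, the iteration is

$$v_n=A^{\mathrm T}B(y-Az_n),\qquad x_n=z_n+v_n,\qquad z_{n+1}=x_n-\kappa f_n, \tag{4}$$

where $f_{n,i}\in\partial F(x_{n,i})$. In particular, $x_0=A^{\mathrm T}By$ is the approximate LS solution. If $x_{n,i}$ is exactly zero we take $f_{n,i}=1$, whereas [1] takes $0$. This is our only change to the method.

The matrix $B$ is symmetric and depends on $A$ only through $AA^{\mathrm T}$. For a fixed $\beta\in(0,1]$ we require, with probability tending to one,

$$0\prec B\preceq(AA^{\mathrm T})^{-1},\qquad \|AA^{\mathrm T}B-\beta I\|=o(1). \tag{5}$$

Exact projection, $B=(AA^{\mathrm T})^{-1}$, has $\beta=1$ and gives $Ax_n=y$ for all $n$. The inversion-free choice $B=\beta I/\|A\|^2$ is also allowed. Define

$$\kappa_*=\frac{\beta\varepsilon\sqrt{2ML}}{N},\qquad n_0=\Big\lceil\frac{L\|x^*\|}{\kappa\sqrt M}\Big\rceil. \tag{6}$$

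**Assumption 1.** *The entries of $A$ are independent $\mathcal N(0,1/M)$ variables, and $B$ is as above. The vectors $x^*$ and $e\neq0$ are deterministic. The step is $\kappa=\theta\kappa_*$. The numbers $\theta>0$ and $\nu\in(0,1)$ are fixed as $N\to\infty$, and for some $H\ge2$,*

$$H^2KL^6\le M\le N^{1-\nu},\qquad L^3\varepsilon\le\|x^*\|\le N\varepsilon,\qquad -\rho\le\frac{\varepsilon\sqrt M}{HL^3\|x^*\|^2}. \tag{7}$$

The factor $H$ sets the length of the window $[n_0,Hn_0]$. Both $H$ and $F$ may depend on $N$. Constants $c,C>0$ depend only on $\theta,\beta,\nu$, and "with high probability" means with probability tending to one.

## 3. MAIN CONTRIBUTIONS

We first state two lemmas that do not involve the iteration. Lemma 1 describes the point that APGG will follow. Lemma 2 shows that long vectors in the row space of $A$ are uniformly distributed modulo 2. Theorems 1 and 2 then treat large and small steps, and Corollary 1 gives the recovery error. All proofs are in Section 4.

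Let

$$\hat x\in\operatorname*{argmin}_{\operatorname{supp}x\subseteq T}\ \tfrac12\|y-Ax\|_B^2+\kappa J(x),\qquad \hat v=A^{\mathrm T}B(y-A\hat x). \tag{8}$$

**Lemma 1.** *Let Assumption 1 hold with $\theta>1$, and put $\gamma=(1-1/\theta)/2$. With high probability, $\hat x$ is unique and*

$$\|\hat x-x^*\|\le(\theta+o(1))\,\varepsilon\sqrt{\frac{2KL}{M}},\qquad \|\hat v\|=(1+o(1))\,\kappa_*\sqrt{\frac N{2L}},\qquad \|\hat v_{T^c}\|_\infty\le(1-\gamma)\kappa.$$

The last inequality makes $\hat x$ a stationary point of (8) even without the support restriction.

Let $\mathcal R$ be the row space of $A$. A *cap* is a set $\{i:u_i>t\}$ with $u\in\mathcal R$ and $t\in\mathbb R$. With $\mathcal I$ ranging over the arcs of $\mathbb R/2\mathbb Z$, define

$$d_U(z)=\sup_{\mathcal I}\Big|\#\{i\in U:z_i\in\mathcal I\bmod 2\}-\tfrac12|\mathcal I||U|\Big|,\qquad \operatorname{disc}(z)=\max_{U\text{ a cap}}d_U(z).$$

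**Lemma 2.** *Under Assumption 1, the following holds with high probability. For every $u\in\mathcal R$ with $0<\|u\|\le N^5$ and every intersection $U$ of two caps,*

$$d_U(u)\le C\big(\sqrt{NML}+N^{3/2}/\|u\|\big).$$

**Theorem 1.** *Let Assumption 1 hold with $\theta>1$. With high probability, every iterate with $n_0\le n\le Hn_0$ satisfies*

$$\|x_n-\hat x\|\le\varepsilon\,(M/N)^{1/4}L^4. \tag{9}$$

**Theorem 2.** *Let Assumption 1 hold with $\theta<\sqrt\nu$. With high probability, for every $n$ with $n_0\le n\le(H-1)n_0$,*

$$\frac1{n_0}\sum_{m=n}^{n+n_0-1}\|x_m-x^*\|\ge\frac{c\,\varepsilon}{L}. \tag{10}$$

**Corollary 1.** *Let Assumption 1 hold with $\theta>1$. With high probability, for all $n_0\le n\le Hn_0$,*

$$\|x_n-x^*\|\le(\theta+o(1))\,\varepsilon\sqrt{2KL/M}+\varepsilon(M/N)^{1/4}L^4. \tag{11}$$

*Suppose further that $F'(t)=(1-\sigma t)_+$ for $t>0$, so that $\rho=-\sigma/2$. This is the minimax concave penalty, No. 6 in [1, Table 1]. If $\min_{i\in T}|x_i^*|\ge2/\sigma$, $K\to\infty$ and $M^3L^{16}/K^2=o(N)$, then on the same window*

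$$\|x_n-x^*\|=(1+o(1))\,\varepsilon\sqrt{K/M}. \tag{12}$$

By (7), the right side of (11) is $O(\varepsilon L^{-5/2})$, so it lies below the bound (10). If $\log M=o(\log N)$, every $\nu<1$ is admissible and the transition occurs exactly at $\theta=1$. The effect is not due to early stopping, since $\kappa n_0$ is the same in both theorems up to rounding.

The error (12) is that of LS on the true support, including the constant. With exact projection it is attained by vectors satisfying $Ax_n=y$. In contrast, for concave $F$ problem (2) has an $M$-sparse minimizer, whose error is at least $c\varepsilon/\sqrt L$ by (G2) below.

For an example, take $M\approx N^{1/4}$, $K\approx M^{1/2}$ and $H=M^{1/8}$. Let the non-zero entries have equal magnitude, with $\|x^*\|=L^3\varepsilon$ and $\sigma=2\sqrt K/\|x^*\|$. All hypotheses hold for large $N$. Raising the step from $0.8\kappa_*$ to $1.1\kappa_*$ reduces the mean error by a factor of at least $cM^{1/4}/L$.

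## 4. PROOFS

### 4.1. Normalization and Tools

Divide $x^*$, $e$, $y$ and the iterates by $\kappa$, and replace $F(t)$ by $F(\kappa t)/\kappa$. This preserves (7), so we assume $\kappa=1$. Put

$$\varrho=-\rho,\qquad X=\|x^*\|,\qquad \mu=\sqrt{M/L},\qquad R=N/\mu,\qquad G=A^{\mathrm T}BA.$$

Then $\varepsilon=N/(\theta\beta\sqrt{2ML})\asymp R/L$, and (7) gives

$$cL^2R\le X\le N^2,\qquad H\varrho X^2\le CNL^{-7/2},\qquad n_0\ge cL^{7/2}/\delta. \tag{13}$$

In particular $\varrho X=o(\mu)$ and $\varrho=o(\delta/L)$. Also $\sqrt K\le\mu L^{-5/2}$. Let $Q$ be the orthogonal projection onto $\mathcal R$, so that $0\preceq G\preceq Q$. Let $a_i$ be the columns of $A$, and let $\bar\Phi$ be the standard normal tail function.

**Gaussian matrices.** The singular values of an $m\times s$ standard Gaussian matrix, $m\ge s$, lie within $\sqrt s+t$ of $\sqrt m$, except with probability $2e^{-t^2/2}$ [17]. With a union bound over column sets, this gives (G1) and (G2). Property (G3) is [18, Theorem 1]. All three hold with high probability.

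- **(G1)** $\|\delta AA^{\mathrm T}-I\|=o(1)$ and $\|A_T^{\mathrm T}A_T-I\|=o(1)$. Hence $\|B-\beta\delta I\|=o(\delta)$.
- **(G2)** Let $\omega(s)=C(\delta+\frac sN\log\frac{eN}s)$. Then $\|u_U\|^2\le\omega(|U|)\|u\|^2$ for all $u\in\mathcal R$ and all sets $U$. By duality, $\|Qg\|^2\le\omega(s)\|g\|^2$ for $s$-sparse $g$.
- **(G3)** $\|g\|\le4\|Ag\|+36\|g\|_1/\mu$ for all $g$.

By (G1),

$$\|A^{\mathrm T}Be\|^2=(1+o(1))\frac N{2\theta^2L},\qquad \|e\|_B^2\le\frac{CN}L. \tag{14}$$

Since $\sqrt K=o(\mu)$, (G3) gives $\|g\|\le C\delta^{-1/2}\|g\|_G+C\|g_{T^c}\|_1/\mu$. With $D(g)=\|g\|_G^2+\|g_{T^c}\|_1$, it follows that

$$\mu\|g\|\le C(D(g)+N)\ \text{ for all }g,\qquad \|g\|^2\le\frac{CL}\delta D(g)\ \text{ if }\|g\|=O(R). \tag{15}$$

**Empirical measures.** Suppose a class of sets picks at most $\mathcal S$ subsets out of any $2N$ points. The relative Vapnik–Chervonenkis inequalities [19, Theorem 5.1] imply that, with probability at least $1-2/N$, the true and empirical measures of every set in the class satisfy

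$$\big|\sqrt{\mathbb P}-\sqrt{\mathbb P_N}\big|\le2\sqrt{\log(4N\mathcal S)/N}. \tag{16}$$

For half-spaces this gives the following.

- **(G4)** For all $\lambda\ne0$ and $t$, the square roots of $\#\{i:\langle a_i,\lambda\rangle>t\}$ and of $N\bar\Phi(t\sqrt M/\|\lambda\|)$ differ by at most $C\sqrt{ML}$.

**Discrepancy.** We use two classical inequalities [20, Chapter 2]. Koksma's inequality states that $|\sum_{i\in U}\chi(z_i)|\le\operatorname{Var}(\chi)\,d_U(z)$ for 2-periodic $\chi$ with mean zero, where $\operatorname{Var}$ is the variation over a period. The Erdős–Turán inequality gives

$$d_U(z)\le C+C\sum_{\ell=1}^N\frac1\ell\Big|\sum_{j\in U}\exp(\mathrm i\pi\ell z_j)\Big|. \tag{17}$$

The discrepancy is unchanged when a constant is added to all coordinates. Moreover,

$$\operatorname{disc}(z+\eta)\le\operatorname{disc}(z)+2\sqrt{N\|\eta_{T^c}\|_1}+K. \tag{18}$$

Indeed, at most $K+\|\eta_{T^c}\|_1/\tau$ coordinates move by more than $\tau$. Moving both ends of an arc by $\tau$ costs at most $N\tau$. Now optimize $\tau$.

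Finally, let $|\chi_i|\le1$, and suppose the sum of $\chi_i$ over each level set $\{i:\pm u_i>t\}$, $t\ge0$, is at most an integer $\Delta$ in absolute value. Integrating over $t$ gives

$$|\langle u,\chi\rangle|\le2\int_0^\infty\min\big(\Delta,\#\{i:|u_i|>t\}\big)\,dt\le2\sqrt\Delta\max_{|U|\le\Delta}\|u_U\|. \tag{19}$$

### 4.2. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* The eigenvalues of $G_{TT}$ are $(1+o(1))\beta\delta$, and $\varrho=o(\delta)$. So (8) is strongly convex. Its optimality condition is $\hat v_i\in\partial F(\hat x_i)$ for $i\in T$, and

$$G_{TT}(\hat x-x^*)_T=(A^{\mathrm T}Be)_T-\hat v_T.$$

The vector $A^{\mathrm T}Be$ has a rotation invariant law. By (14) and Markov's inequality, $\|(A^{\mathrm T}Be)_T\|=o(\sqrt K)$ with high probability. Hence $\|\hat x-x^*\|\le(1+o(1))\sqrt K/(\beta\delta)$. This is the first claim, and the bound is $o(R)$.

Next, $\hat v=A^{\mathrm T}Be-G(\hat x-x^*)$. The last term has norm at most $C\sqrt{K/\delta}=o(\sqrt{N/L})$, so (14) gives the second claim.

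Multiplying $A_{T^c}$ on the right by an orthogonal matrix preserves the law of $A$. It leaves $B$, $y$ and $\hat x$ unchanged and rotates $\hat v_{T^c}$. Thus $\hat v_{T^c}$ has a uniformly distributed direction. With high probability, $\|\hat v_{T^c}\|_\infty\le(1+o(1))\sqrt{2L/N}\,\|\hat v\|=1/\theta+o(1)$. ∎

*Proof of Lemma 2.* Write $u=A^{\mathrm T}\lambda$, so that $\|\lambda\|\le N^5$. Consider the sets

$$\{a\in\mathcal H:\ \|a\|\le2,\ \langle a,\lambda\rangle\in\mathcal I\bmod2\},$$

where $\mathcal H$ is an intersection of two half-spaces. On $2N$ given points, membership is determined by the signs of $O(N^6)$ affine functions of the $3M+4$ parameters. Since $m$ affine functions of $p$ variables have at most $(2m+1)^p$ sign patterns, $\log\mathcal S\le CML$.

By (16), every such set contains its expected number of columns up to $C\sqrt{NML}$. The restriction $\|a\|\le2$ can be dropped, because $N\,\mathbb P(\|a\|>2)\le Ne^{-M/2}\to0$.

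Put $r=\|\lambda\|/\sqrt M\ge c\|u\|/\sqrt N$. The density of $\langle a,\lambda\rangle$ on the event $a\in\mathcal H$ is a marginal of a log-concave function, hence log-concave. It is bounded by $1/(r\sqrt{2\pi})$, so its total variation is at most $1/r$. The periodic function $\mathbf 1_{\mathcal I}-|\mathcal I|/2$ has a primitive bounded by one. Integration by parts gives

$$\big|\mathbb P(a\in\mathcal H,\ \langle a,\lambda\rangle\in\mathcal I\bmod2)-\tfrac12|\mathcal I|\,\mathbb P(a\in\mathcal H)\big|\le1/r.$$

Applying the counting estimate to $\mathcal I$ and to the whole circle proves the lemma. ∎

From here on we work on the events above. All estimates are uniform in $n$, and a superscript $+$ denotes time $n+1$.

### 4.3. The Transient

Put $\Sigma_n=\sum_{m<n}v_m\in\mathcal R$ and $\eta_n=\sum_{m<n}(\operatorname{sgn}x_m-f_m)$. Each sign is an odd integer, so

$$z_n\equiv\Sigma_n+n\mathbf 1+\eta_n\pmod 2. \tag{20}$$

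Define

$$\Delta_n=\big\lceil\operatorname{disc}(z_n)+\sqrt{NM}\big\rceil,\qquad E_n=L\Delta_n^2/N,\qquad \mathcal W=[n_0/2,\,2Hn_0].$$

**Lemma 3.** *For $n\in\mathcal W$, we have $\|z_n-x^*\|+\|x_n-x^*\|\le CR$, $\|\Sigma_n\|\le N^3$ and $\Delta_n\le CNL^{-7/4}$.*

*Proof.* Let $h=z_n-x^*$ and $p=x_n-x^*=h+v$. By (5), $\|v\|\le\|e-Ah\|_B$. Therefore

$$\|p\|^2\le\|h\|^2-\|h\|_G^2+\|e\|_B^2,\qquad \|p\|_G\le2\|h\|_G+\sqrt N.$$

By (3), $\langle p,f\rangle\ge\|p_{T^c}\|_1-2\varrho\|p\|^2-\sqrt K\|p\|$. Since $h^+=p-f$,

$$\|h^+\|^2\le\|h\|^2-\tfrac18D(p)+(4\varrho\|p\|+2\sqrt K)\|p\|+CN.$$

If $\|h\|\le X$, the factor in parentheses is $o(\mu)$, and (15) gives

$$\|h^+\|^2\le\|h\|^2-\tfrac1{16}D(p)+CN\le\|h\|^2-c\mu\|h^+\|+CN. \tag{21}$$

Thus $\|h^+\|\le\max(CR,\|h\|-c\mu)$. Initially $\|h\|=X$, so by induction $\|z_n-x^*\|\le\max(CR,X-c\mu n)\le X$ for all $n$. Since $\mu n_0\ge X\sqrt L$, the first claim follows.

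Summing (21) and using (3) and (13), we get for $n\in\mathcal W$

$$\|(\eta_n)_{T^c}\|_1\le2\varrho\sum_{m<n}\|(x_m)_{T^c}\|_1\le C\varrho(X^2+nN)\le CH\varrho X^2\le CNL^{-7/2}.$$

Also $\Sigma_n=z_n+\sum_{m<n}f_m$ and $n\sqrt K\le4X/L^2$. Hence $\|\Sigma_n\|\le N^3$, while $\|(\Sigma_n)_T\|\ge X-CR-n\sqrt K\ge R$. Lemma 2 gives $\operatorname{disc}(\Sigma_n)\le C\sqrt{NML}$. The last claim now follows from (18) and (20). ∎

### 4.4. One Iteration

The term $CN$ in (21) is the cost of the oscillation of the coordinates near zero. We reduce it with an energy that ignores this oscillation.

Let $S\supseteq T$ with $|S|\le CML$. Let $\bar x$ be supported in $S$, and suppose that $\bar v=A^{\mathrm T}B(y-A\bar x)$ satisfies $\|\bar v\|_\infty\le1$ and $\|\bar v\|^2\le CN/L$. Fix $\gamma\in(0,1/2]$ and put $V=\{i\notin S:|\bar v_i|>1-\gamma\}$. Then $|V|=o(N)$.

For $i\notin S$, write $z_i=w_i+\psi_i$ with $w_i\in2\mathbb Z$ and $\psi_i\in[-1,1)$. Set $\psi_S=0$, and define

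$$g=z-\bar x-\psi,\qquad u=v-\bar v=-G(g+\psi),$$

$$P_i=w_i^2+2w_i\psi_i+4|w_i|,\qquad W=\|g_S\|^2+\sum_{i\notin S}P_i,\qquad \Gamma=-2\sum_{i\in S}(x_i-\bar x_i)(f_i-\bar v_i).$$

Since $g_i=w_i$ is an even integer for $i\notin S$, we have $\|g\|^2\le W\le4\|g\|^2$.

**Lemma 4.** *If $n,n+1\in\mathcal W$, then $\|u\|^2\le2\|g\|_G^2+CE_n$ and*

$$W^+-W\le-\tfrac14\|g\|_G^2-2\sum_{i\notin S}(1-|\bar v_i|)|g_i|+\Gamma+C\big(\varrho\|g\|^2+E_n+|V|\big). \tag{22}$$

*Proof.* **Step 1: the remainders.** By Koksma's inequality and $|S|\le\Delta_n$, the sum of $\psi_i$ over any cap is $O(\Delta_n)$. Apply (19) and (G2) to the unit vectors of $\mathcal R$. This gives

$$\|\psi\|_G^2\le\|Q\psi\|^2\le C\Delta_n\,\omega(C\Delta_n)\le CE_n. \tag{23}$$

Since $\|u\|\le\|g\|_G+\|\psi\|_G$, the first claim follows.

**Step 2: coordinates in $S$.** Here $g_i^+=g_i+u_i-(f_i-\bar v_i)$ and $g_i+u_i=x_i-\bar x_i-\bar v_i$. Expanding,

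$$(g_i^+)^2=(g_i+u_i)^2-2(x_i-\bar x_i)(f_i-\bar v_i)+f_i^2-\bar v_i^2.$$

By (G2), these coordinates contribute at most $2\langle g_S,u_S\rangle+o(1)\|u\|^2+\Gamma+|S|$ to $W^+-W$.

**Step 3: coordinates outside $S$.** Let $\phi=(\operatorname{sgn}x-f)_{S^c}$ and $\tilde v=v+\phi$. By (3) and Lemma 3, $\|\phi\|\le C\varrho R\le\sqrt M$.

Fix $i\notin S$, drop the index, and let $s=\operatorname{sgn}x$. Since $\phi$ is zero or has the sign of $x$, we have $s=\operatorname{sgn}(z+\tilde v)$ and $z^+=z+\tilde v-s$. Consequently there is an odd integer $q$ with

$$\psi+\tilde v=q+\psi^+,\qquad s=\operatorname{sgn}(w+q),\qquad w^+=w+q-s.$$

Using $(w^+)^2=(w+q)^2-2|w^+|-1$, we obtain

$$P^+-P=2w\tilde v-2|w|+q^2-1+2(q-s)\psi^++2(|w^+|-|w|).$$

Let $s'=\operatorname{sgn}q$. If $s=s'$, then $|w^+|-|w|\le|q|-1$. If $s\ne s'$, then $|w^+|-|w|\le-2$, and replacing $s$ by $s'$ changes $2(q-s)\psi^+$ by at most 4. In both cases,

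$$P^+-P\le2w\tilde v-2|w|+\Xi,\qquad \Xi=q^2-1+2(q-s')\psi^++2(|q|-1). \tag{24}$$

If $|\tilde v|\le1$, then $q=\pm1$ and $\Xi=0$. Otherwise $s'=\operatorname{sgn}\tilde v$, and substituting $q=\psi+\tilde v-\psi^+$ gives

$$\Xi=(\tilde v^2+2|\tilde v|-3)+2\tilde v\psi+2s'\psi-4s'\psi^++\psi^2-(\psi^+)^2. \tag{25}$$

The first bracket is at most $\frac43\tilde v^2$. In particular, $\Xi\le11\tilde v^2$ always.

When $w_i\ne0$ we have $|x_i|\le2|w_i|+|u_i|$. By (3), $\sum_{i\notin S}w_i\phi_i\le C\varrho(\|g\|^2+\|u\|^2)$. Hence

$$\sum_{i\notin S}(2w_i\tilde v_i-2|w_i|)\le2\langle g_{S^c},u_{S^c}\rangle-2\sum_{i\notin S}(1-|\bar v_i|)|g_i|+C\varrho(\|g\|^2+\|u\|^2).$$

**Step 4: the sum of $\Xi_i$.** Since $\tilde v_i^2\le2+2(u_i+\phi_i)^2$, (G2) gives $\sum_V\Xi_i\le22|V|+o(1)\|u\|^2+CM$.

It remains to treat $Y=\{i\notin S\cup V:|\tilde v_i|>1\}$. On this set, $|u_i+\phi_i|\ge\gamma|\tilde v_i|$. Fix $c_0>0$ so small that $22\,\omega(c_0N)\le\gamma^2$. If $|Y|\le c_0N$, then (G2) gives $\sum_Y\Xi_i\le\|u\|^2+CM$.

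Suppose $|Y|>c_0N$. Then $\|u\|^2\ge cN$ and $\|\tilde v\|=(1+o(1))\|u\|$. For $t\ge1$, the set $\{i\in Y:\pm\tilde v_i>t\}$ differs from the cap $\{i:\pm v_i>t\}$ in only $o(N)$ indices. Indeed, an index in the difference is of one of three kinds:

- It lies in $S\cup V$.
- It has $|\phi_i|>1/L$. There are at most $ML^2$ such indices.
- It has $\big||v_i|-t\big|\le1/L$. There are $O(N/L)$ such indices by (G4), since centered normal densities are uniformly bounded on $[1/2,\infty)$.

By Lemma 3 and Koksma's inequality, the sums of $\psi_i$, $\psi_i^+$, $\psi_i^2-\frac13$ and $(\psi_i^+)^2-\frac13$ over these level sets are therefore $o(N)$, uniformly in $t$. By (19), $|\sum_Y\tilde v_i\psi_i|=o(\sqrt N)\|\tilde v\|$. Now (25) gives $\sum_Y\Xi_i\le(\frac43+o(1))\|u\|^2$.

**Step 5: summation.** The terms involving $u$ in Steps 2–4 total at most

$$2\langle g,u\rangle+\tfrac32\|u\|^2\le-\tfrac12\|g\|_G^2+5\|g\|_G\|\psi\|_G+\tfrac32\|\psi\|_G^2\le-\tfrac14\|g\|_G^2+27\|\psi\|_G^2.$$

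Together with (23) and $|S|+M\le CE_n$, this proves (22). ∎

### 4.5. Proof of Theorem 1

Take $S=T$, $\bar x=\hat x$ and $\gamma$ from Lemma 1. Then $V=\emptyset$, and $\|g\|\le CR$ on $\mathcal W$. By (3), $\Gamma\le12\varrho(\|g\|^2+\|u\|^2+K)$. Since $\varrho=o(\delta/L)$, (15) and Lemma 4 give

$$W_{n+1}-W_n\le-cD(g_n)+CE_n. \tag{26}$$

The bound on $E_n$ from Lemma 3 is too weak here, because the curvature of $F$ has shifted the phases by $\eta_n$. We improve it on average over time. Let $k=\lceil\delta^{-1/2}\rceil$, and let $\mathcal B=[n,n')$ be an integer interval of length at most $k$ with $n,n'\in\mathcal W$. We claim that

$$\sum_{m\in\mathcal B}E_m\le CNL^{9/2}+o(1)\sum_{m\in\mathcal B}D(g_m). \tag{27}$$

**Bad times.** Call $m\in\mathcal B$ *bad* if the mean of $\|u_j\|^2$ over some interval $[m,m')\subseteq\mathcal B$ exceeds $\|\hat v\|^2/4$. Call it *good* otherwise. Choosing such intervals greedily from the left covers all bad times by disjoint intervals. Since $\|\hat v\|^2\asymp N/L$, there are at most $(CL/N)\sum_{\mathcal B}\|u_j\|^2$ bad times. By Lemma 3, $E_m\le CNL^{-5/2}$, so

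$$\sum_{m\text{ bad}}E_m\le CL^{-3/2}\sum_{j\in\mathcal B}\|u_j\|^2. \tag{28}$$

**Good times.** If $m<m'$ are good, then

$$\|\Sigma_{m'}-\Sigma_m\|=\Big\|\sum_{m\le j<m'}(\hat v+u_j)\Big\|\ge\tfrac12(m'-m)\|\hat v\|.$$

Let $z'_m=z_n+\Sigma_m-\Sigma_n$, and let $U_m$ be a cap attaining $\operatorname{disc}(z'_m)$. For $1\le\ell\le N$ and good $m$, define $\xi_m\in\mathbb C^N$ by

$$\xi_{m,j}=\mathbf 1_{j\in U_m}\exp(\mathrm i\pi\ell\,\Sigma_{m,j}).$$

Apply Lemma 2 to $\ell(\Sigma_{m'}-\Sigma_m)$ and $U_m\cap U_{m'}$. With Koksma's inequality, this gives

$$|\langle\xi_m,\xi_{m'}\rangle|\le C\sqrt{NML}+\frac{CN\sqrt L}{|m-m'|}\qquad(m\ne m').$$

Each row of the Gram matrix of the $\xi_m$ thus has absolute sum at most $CNL^{3/2}$, which also bounds its spectral norm. Testing against the unimodular vector with phases $\pi\ell(\Sigma_n-z_n)_j$ yields

$$\sum_{m\text{ good}}\Big|\sum_{j\in U_m}\exp(\mathrm i\pi\ell z'_{m,j})\Big|^2\le CN^2L^{3/2}.$$

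This holds whatever the phases $z_n$ are. By (17) and Minkowski's inequality, $\sum_{m\text{ good}}\operatorname{disc}(z'_m)^2\le CN^2L^{7/2}$.

By (20), $z_m\equiv z'_m+(m-n)\mathbf 1+\eta_m-\eta_n \pmod 2$. Hence (18) and (3) give

$$\sum_{m\text{ good}}E_m\le CNL^{9/2}+CkL\varrho\sum_{j\in\mathcal B}\|(x_j)_{T^c}\|_1. \tag{29}$$

Here $\|x_{T^c}\|_1\le\|g_{T^c}\|_1+\|u\|^2+3N$ and $k^2L\varrho=o(1)$. Add (28) and (29), and use $\|u_j\|^2\le2\|g_j\|_G^2+CE_j$. Moving the resulting term $o(1)\sum E_j$ to the left proves (27).

**Contraction.** By (26) and (27), with $Z=CNL^{9/2}$,

$$W_{n'}\le W_n-c\sum_{m\in\mathcal B}D(g_m)+Z. \tag{30}$$

On a block of length $k$, applying (30) to its final subintervals gives $W_m\ge W_{n+k}-Z$ for every $m$ in the block. By (15), $D(g_m)\ge c\delta W_m/L$. Therefore

$$(1+ck\delta/L)\,W_{n+k}\le W_n+2Z.$$

Iterate from $n=\lceil n_0/2\rceil$, where $W\le CR^2$, and use (30) on the last incomplete block. By (13), for $n_0\le n\le Hn_0$,

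$$W_n\le CR^2\exp(-cL^{5/2})+\frac{CZL}{k\delta}\le CN\delta^{-1/2}L^{11/2}.$$

Finally, $x_n-\hat x=(I-G)(g_n+\psi_n)+\hat v$, so $\|x_n-\hat x\|\le\sqrt{W_n}+2\sqrt N$. Since $\sqrt N\asymp\varepsilon\sqrt{\delta L}$, this is at most $C\varepsilon\delta^{1/4}L^{13/4}$, which proves (9). ∎

### 4.6. Proof of Theorem 2

Let $\bar h$ minimize $\frac12\|e-Ah\|_B^2+\|h\|_1$, and put $\bar x=x^*+\bar h$. Then $\bar v=A^{\mathrm T}Be-G\bar h$ is a subgradient of $\|\cdot\|_1$ at $\bar h$. Comparison with $h=0$ gives $D(\bar h)\le CN$, so $\|\bar h\|\le CR$ by (15). Take

$$S=T\cup\{i:|\bar v_i|>1-1/L\},\qquad\gamma=1/2.$$

**Hypotheses of Lemma 4.** The vector $\bar x$ is supported in $S$. Write $\bar v=A^{\mathrm T}\lambda$ and $r=\|\lambda\|/\sqrt M$. No coordinate of $\bar v$ exceeds one, so (G4) gives $\bar\Phi(1/r)\le CML/N$.

Define $b$ by $\bar\Phi(b)=CML/N$. Then $r\le1/b$ and $(2\nu-o(1))L\le b^2\le2L$. The normal tail estimates give $\bar\Phi((1-1/L)b)\le C\bar\Phi(b)$ and $\bar\Phi(b/2)\le N^{-\nu/5}$. By (G1) and (G4),

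$$\|\bar v\|^2\le(1+o(1))\frac N{2\nu L},\qquad |S|\le CML,\qquad |V|\le CN^{1-\nu/5}.$$

So Lemma 4 applies. Since $\theta^2<\nu$, (14) also gives

$$\|G\bar h\|\ge\|A^{\mathrm T}Be\|-\|\bar v\|\ge c\sqrt{N/L}. \tag{31}$$

**Averaging.** For $i\in S\setminus T$ we have $(x_i-\bar x_i)(\operatorname{sgn}x_i-\bar v_i)\ge0$. By (3) and Lemma 3,

$$\Gamma\le C\varrho R^2+C\sqrt KR\le CNL^{-5/2}.$$

The quantities $\varrho\|g\|^2$, $E_m$, $|V|$ and $W_n/n_0$ are also $O(NL^{-5/2})$, by (13) and Lemma 3. Write $\operatorname{avg}$ for the mean over $n\le m<n+n_0$. Summing (22) gives

$$\operatorname{avg}\|g\|_G^2+L^{-1}\operatorname{avg}\|g_{S^c}\|_1\le CNL^{-5/2}. \tag{32}$$

**The lower bound.** Let $p=g+\bar h=z-x^*-\psi$. By (31) and (32),

$$\operatorname{avg}\|Qp\|\ge\operatorname{avg}\|Gp\|\ge c\sqrt{N/L}.$$

Split $p_{S^c}=g_{S^c}$ into groups of $M$ coordinates, in decreasing order of magnitude. The norms of all groups after the first sum to at most $\|g_{S^c}\|_1/\sqrt M$. Apply (G2) to each of these groups, and to the union of $S$ with the first group. This gives

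$$\|Qp\|\le CL\sqrt\delta\,\|p\|+C\sqrt{L/N}\,\|g_{S^c}\|_1.$$

By (32), the last term has mean $O(\sqrt N/L)=o(\sqrt{N/L})$. Thus $\operatorname{avg}\|p\|\ge c\sqrt{N/\delta}\,L^{-3/2}\ge c\varepsilon/L$.

Finally, $x-x^*=p+\psi+\bar v+u$. The last three terms have mean norm $O(\sqrt N)=o(\varepsilon/L)$, which proves (10). ∎

### 4.7. Proof of Corollary 1

Lemma 1 and Theorem 1 give (11).

For (12), let $d=G_{TT}^{-1}(A^{\mathrm T}Be)_T$, extended by zero. The vector $A^{\mathrm T}Be$ is rotation invariant and $K\to\infty$, so (G1) gives $\|d\|=(1+o(1))\varepsilon\sqrt{K/M}$ with high probability. The law of $d$ is also rotation invariant in $\mathbb R^T$, so $\|d\|_\infty\le C\varepsilon\sqrt{L/M}$ with high probability.

By (7), $1/\sigma\ge L^9\varepsilon/\sqrt M$. Hence every entry of $x^*+d$ on $T$ exceeds $1/\sigma$ in magnitude, and $F$ is constant there. So $x^*+d$ is a stationary point of the strongly convex problem (8), and it equals $\hat x$. The condition on $N$ makes the right side of (9) $o(\|d\|)$, which proves (12). ∎

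## 5. CONCLUSION

For wide Gaussian matrices and under Assumption 1, the step size of APGG acts as a regularization parameter. Above $\kappa_*$ the iterates follow a penalized least squares estimator, and they can reach oracle accuracy while fitting the noise exactly. At fixed fractions of $\kappa_*$ below $\sqrt\nu$, their mean error is at least the noise level divided by a logarithm.

The results are asymptotic and do not cover the proportional dimensions simulated in [1]. We make no claim about iterations beyond $Hn_0$ or about $\sqrt\nu\le\theta\le1$. The exponent $1/4$ in (9) and the powers of $\log N$ have not been optimized.
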